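\documentclass[english]{llncs}

\usepackage{lmodern}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mA}{\ve A}
\newcommand{\mB}{\ve B}
\newcommand{\mD}{\ve D}
\newcommand{\mH}{\ve H}
\newcommand{\mI}{\ve I}
\newcommand{\mJ}{\ve J}
\newcommand{\mM}{\ve M}
\newcommand{\mN}{\ve N}
\newcommand{\mU}{\ve U}
\newcommand{\va}{\ve a}
\newcommand{\bb}{\ve b}
\newcommand{\cc}{\ve c}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vg}{\ve g}
\newcommand{\hh}{\ve h}
\newcommand{\vl}{\ve \ell}
\newcommand{\pp}{\ve p}
\newcommand{\rr}{\ve r}
\newcommand{\uu}{\ve u}
\newcommand{\vv}{\ve v}
\newcommand{\xx}{\ve x}
\newcommand{\yy}{\ve y}
\newcommand{\zz}{\ve z}
\newcommand{\aalpha}{\ve\alpha}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathcal{P}}
\newcommand{\qoly}{\mathcal{Q}}
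\newcommand{\cof}{\mathcal{K}}
\newcommand{\ccone}{\mathcal{C}}
\newcommand{\spindle}{\mathcal{S}}
\newcommand{\lines}{\mathcal{L}}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\IP}{IP}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp Constants and Lower Bounds for Variants of the Cook et al.\ Proximity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\thispagestyle{plain}

\begin{abstract}
Let $\mA$ be an integral matrix with $n$ columns and rank $n$, and let $\Delta_k$ be its largest absolute $k\times k$ minor.
Celaya, Kuhlmann, Paat, and Weismantel showed that if $\bb$ is integral, then each optimal vertex of $\max\{\cc^\top\xx:\mA\xx\le\bb\}$ is within $\ell_\infty$-distance $\frac n2\Delta_{n-1}$ of an optimal integer solution, whenever one exists.
For strictly $\Delta$-modular matrices they obtained $(1-1/\Delta_n)\Delta_{n-1}$.
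We study how far these two bounds can be pushed.
We prove the bound $\lceil n/2\rceil\Delta_{n-1}$ for half-integral $\bb$, for separable concave quadratic objectives, and for all optimal solutions.
For even $n$ it is best possible as soon as either of the first two relaxations is allowed.
The second bound needs both of its hypotheses.
For strictly $\Delta$-modular matrices and optimal solutions that need not be vertices, the worst case has order $(1+\sqrt n/\Delta_n)\Delta_{n-1}$.
For vertices and general matrices, an example built from the 27 lines on a cubic surface shows that the factor $1-1/\Delta_n$ is too small.
\end{abstract}

\section{Introduction.}

Throughout, $\mA\in\Z^{m\times n}$ has rank $n\ge2$ and rows $\va_1^\top,\ldots,\va_m^\top$.
For $\bb\in\R^m$ and $\cc\in\Q^n$ we write
\begin{align*}
\poly(\mA,\bb)&:=\{\xx\in\R^n:\ \mA\xx\le\bb\},\\
\LP(\mA,\bb,\cc)&:=\max\{\cc^\top\xx:\ \xx\in\poly(\mA,\bb)\},\\
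\IP(\mA,\bb,\cc)&:=\max\{\cc^\top\xx:\ \xx\in\poly(\mA,\bb)\cap\Z^n\}.
\end{align*}
A \emph{proximity} bound limits the distance from an optimal solution $\xx^*$ of the linear program to a nearest optimal solution $\zz^*$ of the integer program.
It tells an algorithm how large a region around $\xx^*$ has to be examined.
The classical bounds involve $\Delta_k(\mA)$, the largest absolute value of a $k\times k$ minor of $\mA$.
The argument of Cook, Gerards, Schrijver, and Tardos~\cite{CGST} gives $\|\xx^*-\zz^*\|_\infty\le n\,\Delta_{n-1}(\mA)$ for every $\bb$ and every optimal $\xx^*$.
Examples of Lov\'asz~\cite[Section 17.2]{Schrijver} and of Del Pia and Ma~\cite{DM} show that this is essentially tight, but their right hand sides are fractional.

Celaya, Kuhlmann, Paat, and Weismantel found that integral right hand sides allow better bounds.
Following them, we call $\mA$ \emph{strictly $\Delta$-modular} if it is the product of a totally unimodular matrix and a square integral matrix of determinant $\pm\Delta$, in this order.
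All nonzero $n\times n$ minors of such a matrix equal $\pm\Delta$.

\begin{theorem}[\cite{CKPW22,CKPW24}]\label{thm:known}
Assume that $\bb\in\Z^m$, that $\IP(\mA,\bb,\cc)$ is feasible, and that $\xx^*$ is an optimal vertex of $\LP(\mA,\bb,\cc)$.
Then a nearest optimal solution $\zz^*$ of $\IP(\mA,\bb,\cc)$ satisfies
\begin{enumerate}
\item $\|\xx^*-\zz^*\|_\infty<\min\{\frac n2,\frac{4n+2}{9}\}\cdot\Delta_{n-1}(\mA)$, and
\item $\|\xx^*-\zz^*\|_\infty\le(1-\frac1\Delta)\cdot\Delta_{n-1}(\mA)$ if $\mA$ is strictly $\Delta$-modular.
\end{enumerate}
\end{theorem}

The factor $n/2$ is \cite[Theorem 2]{CKPW22}, and the factor $(4n+2)/9$ is \cite[Theorem 2]{CKPW24}.
Part 2 is the estimate that concludes the proof of \cite[Theorem 3, Part 1]{CKPW22}.

Paat, Weismantel, and Weltge~\cite{PWW} conjectured that proximity can be bounded by a function of the largest minor of any order, with no dependence on $n$.
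Recently Kuhlmann and Xu~\cite{KX} proved sharp bounds of this kind for programs in standard form with one or two equations.
As far as we know, no previous example with a linear objective and integral $\bb$ has proximity above $\Delta_{n-1}(\mA)$, and none in which $\xx^*$ is a vertex has proximity above $(1-1/\Delta_n(\mA))\Delta_{n-1}(\mA)$.

The theorem of Cook et al.\ applies to every optimal solution, and it extends to separable nonlinear objectives~\cite{GS,HS}.
It is suggested in~\cite{CKPW22} that the improved technique should carry over to such settings.
We therefore ask: \emph{which parts of Theorem~\ref{thm:known} survive when one of its hypotheses is relaxed, and what are the best possible bounds then?}

Our answers are most easily stated with the following polytope.
For $J\subseteq[m]:=\{1,\ldots,m\}$ with $|J|=n-1$, let $\mA_J$ consist of the rows indexed by $J$, and define the \emph{cofactor vector} $\rr_J\in\Z^n$ by
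\[
\aalpha^\top\rr_J=\det\begin{pmatrix}\aalpha^\top\\ \mA_J\end{pmatrix}\qquad\text{for all }\aalpha\in\R^n.
\]
Let $\cof(\mA)$ be the convex hull of all vectors $\pm\rr_J$.
The largest $\ell_\infty$-norm of a point of $\cof(\mA)$ is $\Delta_{n-1}(\mA)$.
An inclusion $\xx^*-\zz^*\in\lambda\cof(\mA)$ therefore gives $\|\xx^*-\zz^*\|_\infty\le\lambda\Delta_{n-1}(\mA)$, and it gives a bound in every other norm as well.

Our first result identifies a class of problems for which the constant $1/2$ of~\cite{CKPW22} is exactly right.

\begin{theorem}\label{thm:half}
Let $\frac12\le\beta<1$.
\begin{enumerate}
\item Suppose that $b_i-\lfloor b_i\rfloor\le\beta$ for all $i\in[m]$ and that $\poly(\mA,\bb)\cap\Z^n\ne\emptyset$. Let
\[
f(\xx):=\cc^\top\xx-\sum_{i=1}^m w_i(\va_i^\top\xx)^2,\qquad w_1,\ldots,w_m\ge0 .
\]
For every maximizer $\xx^*$ of $f$ over $\poly(\mA,\bb)$, there is a maximizer $\zz^*$ of $f$ over $\poly(\mA,\bb)\cap\Z^n$ such that
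\[
\xx^*-\zz^*\in2\beta\left\lceil\frac n2\right\rceil\cdot\cof(\mA).
\]
\item The factor $2\beta\lceil n/2\rceil$ cannot be replaced by a number smaller than
\begin{enumerate}
\item[(a)] $\beta n$, even for linear $f$, a vertex $\xx^*$, and the $\ell_\infty$-bound alone;
\item[(b)] $n/2$, even for integral $\bb$, unique maximizers, and the $\ell_\infty$-bound alone;
\item[(c)] $n/2$, even for integral $\bb$ and linear $f$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For even $n$, the upper bound matches (a) for every $\beta$, and it matches (b) and (c) for $\beta=1/2$.
The constant $1/2$ thus requires only half-integrality of $\bb$.
Any smaller constant, such as $4/9$, is false for half-integral $\bb$ and false for quadratic objectives.
For integral $\bb$, Theorem~\ref{thm:half} also replaces the factor $n$ in the bound of Granot and Skorin-Kapov~\cite{GS} for separable convex quadratic minimization by $\lceil n/2\rceil$; see Remark~\ref{rem:GS}.
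The example for (a) is that of Lov\'asz, and (b) and (c) are simple variants of it.
What is new is that these examples are extremal.
The proof combines the lifting idea of~\cite{CKPW22} (Section~\ref{sec:lifting}) with a direct planar argument, which takes the place of Minkowski's theorem (Section~\ref{sec:plane}).

We next turn to Part 2 of Theorem~\ref{thm:known}, where the dimension does not appear.
It reappears when $\xx^*$ is not a vertex, for instance when $\xx^*$ is the center of the optimal face.
We determine its exact order.

\begin{theorem}\label{thm:sqrt}
~
\begin{enumerate}
\item Assume that $\bb\in\Z^m$, that $\IP(\mA,\bb,\cc)$ is feasible, and that $\xx^*$ is any optimal solution of $\LP(\mA,\bb,\cc)$.
Then a nearest optimal solution $\zz^*$ of $\IP(\mA,\bb,\cc)$ satisfies $\|\xx^*-\zz^*\|_\infty\le(\frac{4n+2}9+27\sqrt n)\,\Delta_{n-1}(\mA)$.
If $\mA$ is strictly $\Delta$-modular, then
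\[
\|\xx^*-\zz^*\|_\infty\le\frac{\Delta-1+27\sqrt n}{\Delta}\cdot\Delta_{n-1}(\mA).
\]
\item For all integers $n\ge4$ and $\Delta,q\ge1$, there is a feasible instance with $\mA$ strictly $\Delta$-modular, $\Delta_{n-1}(\mA)=q\Delta$, and $\bb$ integral, together with an optimal solution $\xx^*$ of $\LP(\mA,\bb,\cc)$, such that every optimal integer solution $\zz^*$ satisfies
\[
\|\xx^*-\zz^*\|_\infty\ge\frac{\Delta-1+\sqrt n}{6\Delta}\cdot\Delta_{n-1}(\mA).
\]
\end{enumerate}
\end{theorem}

Take $\Delta=q=1$ in Part 2.
It follows that, for arbitrary optimal solutions, integrality of $\bb$ cannot lower the factor $n$ of Cook et al.\ below $\sqrt n/6$, and that no function of $\Delta_{n-1}(\mA)$ and $\Delta_n(\mA)$ alone is a proximity bound.
These matrices have large minors of intermediate order, so they do not contradict the conjecture of~\cite{PWW}.
The proof uses discrepancy theory; see Section~\ref{sec:sqrt}.

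Finally, we keep the vertex and drop strict $\Delta$-modularity.
The proof of Part 2 of Theorem~\ref{thm:known} in fact gives
\begin{equation}\label{eq:natural}
\xx^*-\zz^*\in\left(1-\frac1{\Delta_n(\mA)}\right)\cof(\mA).
\end{equation}
In their standard form setting, Kuhlmann and Xu~\cite[Theorems 2 and 4]{KX} prove~\eqref{eq:natural} for one equation, and for an extended group relaxation with two equations.
They use such inclusions to pass from one equation to two.
This makes~\eqref{eq:natural} a natural candidate for the sharp general bound.
We show that it is false.

\begin{theorem}\label{thm:lines}
Let $\Delta\ge5$ with $\Delta\equiv2\pmod3$.
There are $\mA\in\Z^{55\times7}$ with $\Delta_7(\mA)=\Delta$ and integral $\bb$ and $\cc$ such that $\LP(\mA,\bb,\cc)$ has a unique optimal solution $\xx^*$, the polytope $\poly(\mA,\bb)$ has a unique integer point $\zz^*$, and
\[
\xx^*-\zz^*\notin\lambda\cof(\mA)\qquad\text{for all }0\le\lambda<1-\frac1{\Delta+1}.
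\]
The polytope is full-dimensional, and none of its facets contains both $\xx^*$ and $\zz^*$.
For every $\varepsilon>0$, the instance can be chosen so that also
\[
\|\xx^*-\zz^*\|_\infty\ge\left(1-\frac1{\Delta+1}-\varepsilon\right)\Delta_6(\mA).
\]
\end{theorem}

The example is given in Section~\ref{sec:lines} and is verified by hand.
Its factor is still less than $1$.
We do not decide whether the bound $\Delta_{n-1}(\mA)$ holds under the hypotheses of Theorem~\ref{thm:known}, that is, for a vertex, a linear objective, and integral $\bb$ together.

\subsection{Preliminaries and notation.}

The polytope $\cof(\mA)$ is symmetric about $\zero$.
It does not change when rows of $\mA$ are negated or repeated.
We write $\cof$ and $\poly$ when $\mA$ and $\bb$ are fixed.

We use the cone of~\cite{CGST} and the spindle of~\cite{CKPW22}.
For $\xx\in\R^n$, let $\ccone(\xx)$ be the set of all $\uu\in\R^n$ such that each $\va_i^\top\uu$ is either zero or has the same sign as $\va_i^\top\xx$.
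Put
\[
\spindle(\xx):=\ccone(\xx)\cap(\xx-\ccone(\xx))
=\{\uu\in\ccone(\xx):\ |\va_i^\top\uu|\le|\va_i^\top\xx|\text{ for all }i\in[m]\}.
\]
The cone $\ccone(\xx)$ is pointed.
Its linear span is the common kernel of the rows that vanish at $\xx$, and we write $d(\xx)$ for its dimension.
Each extreme ray of $\ccone(\xx)$ lies in $\ker\mA_J$ for some $n-1$ independent rows $J$.
The cofactor vector $\rr_J$ is then a nonzero integral multiple of the primitive integer vector on that ray. Hence
\begin{equation}\label{eq:rays}
\text{the primitive integer vector on each extreme ray of $\ccone(\xx)$ lies in $\cof$.}
\end{equation}

We call $\xx$ \emph{reduced} if, for every nonzero $\hh\in\ccone(\xx)\cap\Z^n$, there is some $i\in[m]$ with
\[
|\va_i^\top\hh|\ge|\va_i^\top\xx|+\tfrac12 .
\]
If $\uu\in\spindle(\xx)$, then $\ccone(\uu)\subseteq\ccone(\xx)$ and $\xx-\uu\in\spindle(\xx)$.
So if $\xx$ is reduced, then $\uu$ and $\xx-\uu$ are reduced too.

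\section{Reduced vectors in dimensions one and two.}\label{sec:plane}

The upper bound in Theorem~\ref{thm:half} rests on the following lemma.

\begin{lemma}\label{lem:plane}
If $\xx$ is reduced and $d(\xx)\le2$, then $\xx\in\cof$.
\end{lemma}

\begin{proof}
After negating rows we may assume $\mA\xx\ge\zero$, so that all rows are nonnegative on $\ccone(\xx)$.
If $d(\xx)=0$, then $\xx=\zero$.
If $d(\xx)=1$, then $\xx=\lambda\pp$ with $\lambda>0$ and $\pp$ primitive.
Since $\xx$ is reduced we have $\lambda<1$, and~\eqref{eq:rays} gives $\xx\in\cof$.

Now let $d(\xx)=2$.
Write the span of $\ccone(\xx)$ as $L=\ker\mA_I$ with $|I|=n-2$.
Consider the pairs of linearly independent vectors $\hh_1,\hh_2\in\ccone(\xx)\cap\cof\cap\Z^n$ with $\xx\in\cone\{\hh_1,\hh_2\}$.
Such pairs exist by~\eqref{eq:rays}.
Choose one for which the triangle $\conv\{\zero,\hh_1,\hh_2\}$ has least area.
Any further integer point of this triangle could replace $\hh_1$ or $\hh_2$ and decrease the area.
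So there is no such point, and $\hh_1,\hh_2$ is a basis of the lattice $L\cap\Z^n$.

Extend this basis to a unimodular matrix $\mU=(\hh_1\ \hh_2\ \mU')$.
Since $\mA_I\hh_1=\mA_I\hh_2=\zero$, for $i\notin I$ and $\aalpha\in\R^n$ we have
\[
\det\left(\begin{pmatrix}\aalpha^\top\\ \va_i^\top\\ \mA_I\end{pmatrix}\mU\right)
=\det(\mA_I\mU')\cdot\aalpha^\top\bigl((\va_i^\top\hh_2)\hh_1-(\va_i^\top\hh_1)\hh_2\bigr).
\]
The number $\det(\mA_I\mU')$ is a nonzero integer.
Thus $\rr_{I\cup\{i\}}$ is a nonzero integral multiple of the vector in parentheses, and
\begin{equation}\label{eq:rotate}
\pm\bigl((\va_i^\top\hh_2)\hh_1-(\va_i^\top\hh_1)\hh_2\bigr)\in\cof .
\end{equation}

Write $\xx=\lambda_1\hh_1+\lambda_2\hh_2$ with $\lambda_1,\lambda_2\ge0$.
If $\lambda_1+\lambda_2\le1$, then $\xx\in\cof$, so assume $\lambda_1+\lambda_2>1$.
As $\xx$ is reduced, there are rows $i$ and $j$, necessarily outside $I$, with
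\[
p:=\va_i^\top\hh_1\ge\va_i^\top\xx+\tfrac12
\qquad\text{and}\qquad
q:=\va_j^\top\hh_2\ge\va_j^\top\xx+\tfrac12 .
\]
Set $p':=\va_i^\top\hh_2$ and $q':=\va_j^\top\hh_1$.
These four numbers are nonnegative integers.
If $p'\ge p$, then $\va_i^\top\xx\ge(\lambda_1+\lambda_2)p\ge p$, which is false.
So $p'\le p-1$, and likewise $q'\le q-1$.
Therefore
\begin{equation}\label{eq:key}
\delta:=pq-p'q'\ \ge\ p+q-1\ \ge\ \va_i^\top\xx+\va_j^\top\xx ,
\end{equation}
and $\delta\ge1$.
In particular, $\va_i$ and $\va_j$ are independent as linear forms on $L$.
By~\eqref{eq:rotate}, the vectors $\rr:=q\hh_1-q'\hh_2$ and $\rr':=p\hh_2-p'\hh_1$ lie in $\cof$.
They satisfy $\va_i^\top\rr=\va_j^\top\rr'=\delta$ and $\va_j^\top\rr=\va_i^\top\rr'=0$. Hence
\[
\xx=\frac{\va_i^\top\xx}{\delta}\,\rr+\frac{\va_j^\top\xx}{\delta}\,\rr' .
\]
The coefficients are nonnegative, and their sum is at most $1$ by~\eqref{eq:key}.\qed
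\end{proof}

\begin{remark}
The last step of~\eqref{eq:key} needs a total slack of $1$ from two rows.
This is why a slack of $1/2$ in each row, and hence half-integrality of $\bb$, is enough.
\end{remark}

\section{Lifting to higher dimensions, and sharpness.}\label{sec:lifting}

We split a reduced vector into planar pieces.
The splitting step is the case of two-dimensional faces in the spindle lemma of~\cite[Section 3]{CKPW22}, and we include the short argument.

\begin{lemma}\label{lem:lift}
If $\xx$ is reduced, then $\xx\in\lceil d(\xx)/2\rceil\cdot\cof$.
\end{lemma}

\begin{proof}
We use induction on $d:=d(\xx)$.
By Lemma~\ref{lem:plane} we may assume $d\ge3$, and after negating rows we may assume $\mA\xx\ge\zero$.
Within the $d$-dimensional span of $\ccone(\xx)$, the polytope $\spindle(\xx)$ is defined by the \emph{lower} constraints $\va_i^\top\uu\ge0$ and the \emph{upper} constraints $\va_i^\top\uu\le\va_i^\top\xx$, for all $i$ with $\va_i^\top\xx>0$.
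Only lower constraints are tight at the vertex $\zero$, and only upper constraints are tight at the vertex $\xx$.

Run the simplex method with Bland's rule, starting at $\zero$, for an objective that is maximized only at $\xx$.
The number of upper constraints in the basis goes from $0$ to $d$, and a pivot changes it by at most one.
So some feasible basis has $d-2$ lower and two upper constraints.
Let $\uu$ be its vertex.
The lower constraints give $d(\uu)\le2$, and the upper constraints give $d(\xx-\uu)\le d-2$.
Both vectors are reduced.
Hence $\uu\in\cof$ and $\xx-\uu\in(\lceil d/2\rceil-1)\cof$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:half}, Part 1]
Fix $\zz_0\in\poly\cap\Z^n$.
Among all $\zz\in\poly\cap\Z^n$ with $f(\zz)\ge f(\zz_0)$, choose one that minimizes $\|\mA(\xx^*-\zz)\|_2$.
Put $\xx:=\xx^*-\zz$.
We claim that $\xx/(2\beta)$ is reduced.

Otherwise there is a nonzero $\hh\in\ccone(\xx)\cap\Z^n$ with $|\va_i^\top\hh|<|\va_i^\top\xx|/(2\beta)+\frac12$ for all $i$.
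Whenever $\va_i^\top\hh\ne0$, we have $|\va_i^\top\hh|\ge1$, and $\beta\ge\frac12$ gives
\begin{equation}\label{eq:slack}
|\va_i^\top\xx|\ >\ \beta\bigl(2|\va_i^\top\hh|-1\bigr)\ \ge\ |\va_i^\top\hh|-1+\beta\ \ge\ \tfrac12|\va_i^\top\hh| .
\end{equation}
We show that $\zz+\hh$ contradicts the choice of $\zz$.

First, $\zz+\hh$ is feasible.
Only rows with $\va_i^\top\hh>0$ need to be checked.
For these rows $\va_i^\top\xx>0$, and~\eqref{eq:slack} yields
\[
\va_i^\top(\zz+\hh)<\va_i^\top\xx^*+1-\beta\le b_i+1-\beta\le\lfloor b_i\rfloor+1 .
\]
The left side is an integer, so it is at most $\lfloor b_i\rfloor$.

Second, $\zz+\hh$ is closer to $\xx^*$.
Indeed, \eqref{eq:slack} and $\hh\in\ccone(\xx)$ imply
\begin{equation}\label{eq:closer}
|\va_i^\top(\xx-\hh)|\le|\va_i^\top\xx|\qquad\text{for all }i\in[m].
\end{equation}
The inequality is strict whenever $\va_i^\top\hh\neq0$, and this happens for at least one $i$.

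Third, $f(\zz+\hh)\ge f(\zz)$.
If row $i$ is tight at $\xx^*$, then $\va_i^\top\xx\ge0$ and so $\va_i^\top\hh\ge0$.
Hence $\xx^*-\varepsilon\hh\in\poly$ for small $\varepsilon>0$, and optimality of $\xx^*$ gives $\nabla f(\xx^*)^\top\hh\ge0$.
Expanding $f$ around $\xx^*$ and using~\eqref{eq:closer}, we obtain
\[
f(\zz+\hh)-f(\zz)=\nabla f(\xx^*)^\top\hh+\sum_{i=1}^m w_i\Bigl((\va_i^\top\xx)^2-(\va_i^\top(\xx-\hh))^2\Bigr)\ge0 .
\]

This proves the claim, and Lemma~\ref{lem:lift} gives $\xx^*-\zz\in2\beta\lceil n/2\rceil\cof$.
So every feasible integer point is matched or beaten by one in the bounded set $\xx^*-2\beta\lceil n/2\rceil\cof$.
The best feasible integer point of that set is the required $\zz^*$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:half}, Part 2]
Let $\mB\xx:=(x_1,x_2-x_1,\ldots,x_n-x_{n-1})^\top$, and let $\mA$ consist of the rows of $\mB$ and $-\mB$.
This matrix is totally unimodular, so $\Delta_{n-1}(\mA)=1$.
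Up to sign, its nonzero cofactor vectors are the columns of $\mB^{-1}$.
Hence $\cof=\{\xx:\|\mB\xx\|_1\le1\}$.

For (a), maximize $x_n$ subject to $\zero\le\mB\xx\le\beta\one$.
The only integer point is $\zero$, and the optimal vertex has $x_n^*=\beta n$.

For (b), fix a rational $\gamma\in(0,\frac12)$ and maximize $n\gamma^2-\|\mB\xx-\gamma\one\|_2^2$ subject to $\zero\le\mB\xx\le\one$.
The unique maximizer has $x_n^*=\gamma n$, and the unique integer maximizer is $\zero$.
Now let $\gamma$ tend to $\frac12$.

For (c), use the same constraints as in (b), with $f=0$ and $\mB\xx^*=\frac12\one$.
Every feasible integer point $\zz$ has $\|\mB(\xx^*-\zz)\|_1=n/2$.\qed
\end{proof}

\begin{remark}\label{rem:GS}
The proof of Part 1 allows rows with $b_i=+\infty$.
Appending the unit vectors as such rows covers all objectives $\cc^\top\xx-\sum_jw_jx_j^2$ with $w_j\ge0$.
For half-integral $\bb$ this gives
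\[
\|\xx^*-\zz^*\|_\infty\le\lceil n/2\rceil\cdot D,\qquad D:=\max_k\Delta_k(\mA),
\]
in place of the bound $nD$ of~\cite{GS}.
The constant $\frac12$ is optimal for every $D$.
To see this, minimize $\sum_{j<n}(x_j-\gamma)^2$ subject to $x_n=D\sum_{j<n}x_j$ and $0\le x_j\le1$ for $j<n$.
For $0<\gamma<\frac12$ the distance is $\gamma(n-1)D$.
\end{remark}

\section{Non-vertex solutions and the strictly $\Delta$-modular case.}\label{sec:sqrt}

To prove the upper bounds in Theorem~\ref{thm:sqrt}, we first move $\xx^*$ to a point where $n$ independent rows take integer values.
For this we need a version of Spencer's partial coloring lemma~\cite{Spencer} in which the cube is replaced by an arbitrary polytope inside it.
The proof is an extremal form of the walk of Lovett and Meka~\cite{LM}, with exponential weights as used by Levy, Ramadas, and Rothvoss~\cite{LRR}.

\begin{lemma}\label{lem:partial}
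Let $1\le d\le n$, let $\qoly\subseteq[0,1]^d$ be a polytope, let $\yy\in\qoly$, and let $\vv_1,\ldots,\vv_n\in[-1,1]^d$.
Some face of $\qoly$ of dimension at most $d/2$ contains a point $\yy'$ with
\[
|\vv_j^\top(\yy'-\yy)|\le4\sqrt{d\ln(8n/d)}\qquad\text{for all }j\in[n].
\]
\end{lemma}

\begin{proof}
Put $\theta:=\ln(8n/d)>1$.
If $d<16$, then every vertex of $\qoly$ works, because $d<4\sqrt d$.
Assume $d\ge16$.
Let $\vv$ range over the list of the $2n$ vectors $\pm\vv_j/\sqrt d$, which have Euclidean norm at most $1$.
Define
\[
\omega_{\vv}(\uu):=\exp\Bigl(\tfrac12\sqrt\theta\;\vv^\top\uu-\tfrac\theta d\|\uu\|_2^2\Bigr).
\]
Let $X$ be the set of all $\uu$ such that
\[
\yy+\uu\in\qoly,\qquad \vv^\top\uu\le4\sqrt\theta\ \text{ for all }\vv,\qquad\textstyle\sum_{\vv}\omega_{\vv}(\uu)\le2n .
\]
This set is compact and contains $\zero$.
Choose $\uu\in X$ of largest Euclidean norm, and abbreviate $\omega_{\vv}:=\omega_{\vv}(\uu)$.
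It suffices to show that the smallest face $F$ of $\qoly$ containing $\yy':=\yy+\uu$ has dimension at most $d/2$.
Suppose that $\dim F>d/2$.

Call $\vv$ \emph{tight} if $\vv^\top\uu=4\sqrt\theta$.
Since $\|\uu\|_2^2\le d$, a tight $\vv$ has $\omega_{\vv}\ge e^{\theta}=8n/d$.
So at most $d/4$ vectors are tight.
Let $W$ be the space of directions parallel to $F$ that are orthogonal to all tight vectors, to $\uu$, and to $\sum_{\vv}\omega_{\vv}\vv$.
Then $\dim W>d/4-2\ge d/8$.
Averaging over an orthonormal basis of $W$ gives a unit vector $\hh\in W$ with
\[
\textstyle\sum_{\vv}\omega_{\vv}(\vv^\top\hh)^2<\frac8d\sum_{\vv}\omega_{\vv}.
\]
Consider the function
\[
\textstyle\varphi(s):=\sum_{\vv}\omega_{\vv}(\uu+s\hh)=\sum_{\vv}\omega_{\vv}\exp\bigl(\frac s2\sqrt\theta\,\vv^\top\hh-\frac\theta ds^2\bigr).
\]
It satisfies $\varphi'(0)=0$ and $\varphi''(0)=\sum_{\vv}\omega_{\vv}\bigl(\frac\theta4(\vv^\top\hh)^2-\frac{2\theta}d\bigr)<0$.
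As $\yy'$ lies in the relative interior of $F$, we get $\uu+s\hh\in X$ for small $s>0$.
This vector is longer than $\uu$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:cell}
Let $\delta$ be the smallest absolute value of a nonzero $n\times n$ minor of $\mA$.
For every $\xx^*\in\R^n$, the polytope
\[
\qoly(\xx^*):=\{\xx\in\R^n:\ \lfloor\mA\xx^*\rfloor\le\mA\xx\le\lceil\mA\xx^*\rceil\}
\]
has a vertex $\xx'$ with $\|\xx'-\xx^*\|_\infty\le27\sqrt n\cdot\Delta_{n-1}(\mA)/\delta$.
\end{lemma}

\begin{proof}
Put $\rho:=\Delta_{n-1}(\mA)/\delta$.
Let $F$ be a face of $\qoly(\xx^*)$ of dimension $d\ge1$.
It is parallel to $\ker\mA_I$ for some $n-d$ independent rows $I$.
Choose $d$ further rows $J$ so that $\mA_{I\cup J}$ is invertible.
The map $\xx\mapsto\mA_J\xx-\lfloor\mA_J\xx^*\rfloor$ is an affine bijection from $F$ onto a polytope in $[0,1]^d$.
The linear part of its inverse consists of $d$ columns of $\mA_{I\cup J}^{-1}$.
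By Cramer's rule, this $n\times d$ matrix has entries in $[-\rho,\rho]$.
Apply Lemma~\ref{lem:partial} to its rows, divided by $\rho$.
We find that each point of $F$ is within $\ell_\infty$-distance $4\rho\sqrt{d\ln(8n/d)}$ of a face of $F$ of dimension at most $d/2$.

Start at $\xx^*$ and repeat this step until a vertex $\xx'$ is reached.
After $i$ steps the dimension is at most $n/2^i$, and $d\ln(8n/d)$ is increasing for $0<d\le n$.
Hence
\[
\|\xx'-\xx^*\|_\infty\le4\rho\sqrt{n\ln2}\,\sum_{i\ge0}2^{-i/2}\sqrt{i+3}.
\]
By the Cauchy--Schwarz inequality, the square of the sum is at most
\[
\sum_{i\ge0}2^{-i/2}\cdot\sum_{i\ge0}2^{-i/2}(i+3)=(2+\sqrt2)(10+6\sqrt2)<64 .
\]
Finally, $32\sqrt{\ln2}<27$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sqrt}, Part 1]
Take $\xx'$ from Lemma~\ref{lem:cell}.
Since $\bb$ is integral, we have $\qoly(\xx^*)\subseteq\poly$, and each constraint of $\poly$ that is tight at $\xx^*$ is tight on all of $\qoly(\xx^*)$.
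So $\xx'$ is optimal for $\LP(\mA,\bb,\cc)$.
As $\xx'$ is a vertex of $\qoly(\xx^*)$, there are $n$ independent rows $I$ with $\mA_I\xx'\in\Z^n$.

Let $\zz$ be an optimal solution of $\IP(\mA,\bb,\cc)$.
For each $i\in I$, add to $\poly$ one of the two inequalities $\pm\va_i^\top\xx\le\pm\va_i^\top\xx'$, chosen so that $\zz$ satisfies it.
The new system has an integral right hand side and the same value of $\Delta_{n-1}$.
Its matrix is strictly $\Delta$-modular if $\mA$ is.
The point $\xx'$ is an optimal vertex of the new linear program.
Since $\zz$ remains feasible, every optimal solution of the new integer program is optimal for the old one.

Now apply Theorem~\ref{thm:known} to $\xx'$ and add the estimate of Lemma~\ref{lem:cell}.
Here $\delta\ge1$ in general, and $\delta=\Delta$ in the strictly $\Delta$-modular case.\qed
\end{proof}

The lower bound places a Hadamard matrix, the standard example of large discrepancy~\cite{Spencer}, inside the inverse of a triangular matrix.

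\begin{proof}[of Theorem~\ref{thm:sqrt}, Part 2]
Let $k$ be the largest power of two with $2k\le n$.
Then $k\ge2$ and $k>n/4$.
Let $\mH\in\{\pm1\}^{k\times k}$ satisfy $\mH^\top\mH=k\mI_k$, and let $\mD:=\diag(\Delta,1,\ldots,1)\in\Z^{k\times k}$.
Define
\[
\mB:=\begin{pmatrix}\mD&\zero&\zero\\-q\mH\mD&\mI_k&\zero\\\zero&\zero&\mI_{n-2k}\end{pmatrix},
\qquad\text{so that}\qquad
\mB^{-1}=\begin{pmatrix}\mD^{-1}&\zero&\zero\\q\mH&\mI_k&\zero\\\zero&\zero&\mI_{n-2k}\end{pmatrix}.
\]
Let $\mA$ consist of the rows of $\mB$ and $-\mB$.
It is strictly $\Delta$-modular.
Moreover, $\Delta_{n-1}(\mA)$ is the largest absolute entry of $\Delta\mB^{-1}$, which is $q\Delta$.
In the coordinates $\yy:=\mB\xx$, consider the program
\[
\max\Bigl\{y_1-\sum_{i>k}y_i:\ 0\le y_1\le\Delta-1,\quad0\le y_i\le1\text{ for }i\ge2\Bigr\}.
\]
The vector $\xx$ is integral exactly when $\yy$ is integral and $\Delta$ divides $y_1$.
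So the optimal integer solutions are given by $y_2,\ldots,y_k\in\{0,1\}$, with all other $y_i$ equal to $0$.

Let $\xx^*$ be given by $y_1=\Delta-1$, by $y_2=\cdots=y_k=\frac12$, and by $y_i=0$ for $i>k$.
This is the center of the optimal face.
For an optimal integer solution $\zz^*$, let $\uu$ consist of the first $k$ entries of $\mB(\xx^*-\zz^*)$. The other entries vanish, and
\[
\|\uu\|_2^2=(\Delta-1)^2+\frac{k-1}4\ge(\Delta-1)^2+\frac n{32}\ge\frac{(\Delta-1+\sqrt n)^2}{33},
\]
where the last step is the Cauchy--Schwarz inequality.
The second block of $\xx^*-\zz^*$ equals $q\mH\uu$. Therefore
\[
\|\xx^*-\zz^*\|_\infty\ge\frac{q\|\mH\uu\|_2}{\sqrt k}=q\|\uu\|_2\ge\frac q6(\Delta-1+\sqrt n).
\]
Since $q=\Delta_{n-1}(\mA)/\Delta$, this is the claimed bound.\qed
\end{proof}

\section{A lower bound example from the 27 lines.}\label{sec:lines}

We now prove Theorem~\ref{thm:lines}.
Let $\ee_0,\ldots,\ee_6$ be the unit vectors of $\R^7$, and put $\ve s:=\ee_1+\cdots+\ee_6$.
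Let $\lines$ be the set of the 27 vectors
\[
\ee_i\quad(i\in[6]),\qquad\ee_0-\ee_i-\ee_j\quad(1\le i<j\le6),\qquad2\ee_0-\ve s+\ee_i\quad(i\in[6]).
\]
Define
\[
\cc:=3\ee_0-\ve s,\qquad\vg:=3\ee_0+\ve s,\qquad\langle\uu,\vv\rangle:=\uu^\top\mJ\vv,
\]
where $\mJ:=\diag(1,-1,\ldots,-1)$.
Note that $\vg=\mJ\cc$.
For distinct $\vl,\vl'\in\lines$, inspection of the three types gives
\begin{equation}\label{eq:intersect}
\langle\cc,\cc\rangle=3,\qquad\langle\vl,\cc\rangle=1,\qquad\langle\vl,\vl\rangle=-1,\qquad\langle\vl,\vl'\rangle\in\{0,1\}.
\end{equation}
The vectors in $\lines$ are the classes of the lines on a smooth cubic surface, $\cc$ is the hyperplane class, and $\langle\cdot,\cdot\rangle$ is the intersection form~\cite[Chapter 9]{Dolgachev}.
No algebraic geometry is needed below.

The first lemma is a form of the classical fact that the generalized quadrangle of order $(2,4)$ has no ovoid~\cite{PT}.

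\begin{lemma}\label{lem:ovoid}
If $\zz\in\Z^7$ and $0\le\vl^\top\zz\le1$ for all $\vl\in\lines$, then $\zz\in\{\zero,\vg\}$.
\end{lemma}

\begin{proof}
Put $t:=\cc^\top\zz$, $\sigma:=z_1+\cdots+z_6$, and $\tau:=z_1^2+\cdots+z_6^2$.
The vectors in $\lines$ sum to $9\cc$.
The sums of $(\vl^\top\zz)^2$ over the three types are
\[
\tau,\qquad15z_0^2-10z_0\sigma+\sigma^2+4\tau,\qquad24z_0^2-20z_0\sigma+4\sigma^2+\tau .
\]
Since $t=3z_0-\sigma$, we get
\[
\sum_{\vl\in\lines}\vl^\top\zz=9t\qquad\text{and}\qquad\sum_{\vl\in\lines}(\vl^\top\zz)^2=5t^2-6\langle\zz,\zz\rangle .
\]
Each $\vl^\top\zz$ is $0$ or $1$, so the two sums agree, and hence $3$ divides $t$.
Also $0\le9t\le27$.
Thus the 27 values are all $0$ or all $1$.
Since $\lines$ spans $\R^7$ and $\vl^\top\vg=1$ for all $\vl\in\lines$, the lemma follows.\qed
\end{proof}

We also need the minors of this configuration to be small.
We use the fact that, in a suitable Euclidean metric, $\lines\cup\{\cc\}$ spans the classical system of 28 equiangular lines in $\R^7$~\cite{LS}.
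We then bound Gram determinants through the first two moments of their eigenvalues, a known way to sharpen Hadamard's inequality (compare~\cite{GJSW}).

\begin{lemma}\label{lem:minors}
Let $\rr$ be, up to sign, the cofactor vector of six vectors from $\lines$.
Then $|\cc^\top\rr|\le3$, and $|\vl^\top\rr|\le3$ for all $\vl\in\lines$.
If $\cc^\top\rr=3$, then $\vl^\top\rr\in\{0,1,2\}$ for all $\vl\in\lines$.
\end{lemma}

\begin{proof}
Let $\mM:=\vg\vg^\top-2\mJ$.
Then $\det\mM=\det(-2\mJ)\,(1-\frac12\vg^\top\mJ\vg)=64$.
The matrix $-2\mJ$ has six positive eigenvalues, so $\mM$ has at least six.
As its determinant is positive, $\mM$ is positive definite.
We have $\uu^\top\mM\vv=\langle\uu,\cc\rangle\langle\vv,\cc\rangle-2\langle\uu,\vv\rangle$.
For distinct $\vl,\vl'\in\lines$, \eqref{eq:intersect} therefore gives
\begin{equation}\label{eq:gram}
\cc^\top\mM\cc=\vl^\top\mM\vl=3,\qquad\cc^\top\mM\vl=1,\qquad\vl^\top\mM\vl'=1-2\langle\vl,\vl'\rangle=\pm1 .
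\end{equation}

Let $\mN$ be an invertible $7\times7$ matrix whose rows belong to $\lines\cup\{\cc\}$.
The matrix $\ve G:=\mN\mM\mN^\top$ is positive definite, with diagonal entries $3$ and all other entries $\pm1$.
Its eigenvalues $\mu_1,\ldots,\mu_7$ lie in $(0,9]$ by Gershgorin's theorem.
They satisfy $\sum\mu_i=21$ and $\sum\mu_i^2=105$.
The list $9,2,2,2,2,2,2$ has the same two sums.

Let $\psi$ be the quadratic polynomial that agrees with the logarithm at $2$ and at $9$ and has the same derivative at $2$.
By the error formula for Hermite interpolation, for each $\mu>0$ there is some $\xi>0$ with
\[
\ln\mu-\psi(\mu)=\frac{(\mu-2)^2(\mu-9)}{3\xi^3}.
\]
So $\ln\mu\le\psi(\mu)$ on $(0,9]$, with equality only at $2$ and $9$. Consequently
\[
\ln\bigl(64(\det\mN)^2\bigr)=\sum_{i=1}^7\ln\mu_i\le\sum_{i=1}^7\psi(\mu_i)=\psi(9)+6\psi(2)=\ln(64\cdot9).
\]
Hence $|\det\mN|\le3$, which proves the first two bounds.

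Now suppose that $\cc^\top\rr=3$, where $\rr$ belongs to $\vl_1,\ldots,\vl_6$.
Let $\mN$ have the rows $\cc,\vl_1,\ldots,\vl_6$.
Equality holds above, so the eigenvalues of $\ve G$ are $9,2,\ldots,2$, and $\ve G-2\mI_7$ has rank one.
Its first row and column consist of ones by~\eqref{eq:gram}, so all its entries are $1$.
Thus $\langle\vl_i,\vl_j\rangle=0$ for $i\ne j$.
It follows that the linear forms
\[
\uu\mapsto3\,\uu^\top\rr\qquad\text{and}\qquad\uu\mapsto\langle\uu,\cc+\vl_1+\cdots+\vl_6\rangle
\]
both vanish at $\vl_1,\ldots,\vl_6$ and both take the value $9$ at $\cc$.
So they are equal.
By~\eqref{eq:intersect}, the second form has values between $0$ and $7$ on $\lines$.
Hence the integer $\vl^\top\rr$ is $0$, $1$, or $2$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lines}]
Write $\Delta=3k+2$ with $k\ge1$.
Put $\vl^*:=2\ee_0-\ve s+\ee_1\in\lines$ and $\va:=k\cc+\vl^*$.
Let $\mA\xx\le\bb$ be the system of the 55 inequalities
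\[
0\le\vl^\top\xx\le1\quad\text{for all }\vl\in\lines,\qquad\va^\top\xx\le3k .
\]

\emph{Integer points.}
We have $\va^\top\vg=3k+1$.
By Lemma~\ref{lem:ovoid}, the only integer point of $\poly$ is $\zz^*=\zero$.
The point $\vg/2$ satisfies all inequalities strictly, so $\poly$ is full-dimensional.

\emph{Minors.}
By Lemma~\ref{lem:minors}, a $7\times7$ minor that avoids the row $\va$ has absolute value at most $3$.
A minor that uses $\va$ has absolute value $|k\,\cc^\top\rr+\vl^{*\top}\rr|$, with $\rr$ as in that lemma and $\cc^\top\rr\ge0$.
This is at most $3k+2$ if $\cc^\top\rr=3$, and at most $2k+3\le3k+2$ otherwise.
The rows $\ee_1,\ldots,\ee_6$ give $\rr=\ee_0$ and the value $3k+2$.
Hence $\Delta_7(\mA)=\Delta$.

In a determinant that contains the row $\cc$, the row $\va$ may be replaced by $\vl^*$.
So Lemma~\ref{lem:minors} and the same choice $\rr=\ee_0$ also give
\begin{equation}\label{eq:three}
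\max\{\cc^\top\xx:\ \xx\in\cof(\mA)\}=3 .
\end{equation}

\emph{The optimal vertex.}
Let $\pp:=\ee_0+\ee_1$.
Then $\vl^\top\pp\in\{0,1,2\}$ for all $\vl\in\lines$, and $\cc^\top\pp=\vl^{*\top}\pp=2$.
The point
\[
\xx^*:=\vg-\frac{1}{2k+2}\,\pp
\]
therefore satisfies $\frac12\le\vl^\top\xx^*\le1$ for all $\vl\in\lines$, and $\va^\top\xx^*=3k$.
So it lies in $\poly$, and no inequality is tight at both $\xx^*$ and $\zero$.
For each $j\in\{2,\ldots,6\}$ we have
\[
(k+1)\cc=\va+\ee_j+(\ee_0-\ee_1-\ee_j).
\]
Thus $(k+1)\cc^\top\xx\le3k+2$ on $\poly$.
Equality holds exactly when $\va^\top\xx=3k$ and $x_j=x_0-x_1-x_j=1$ for $j=2,\ldots,6$.
These equations have the unique solution $\xx^*$.
So $\xx^*$ is the unique optimal solution, and
\[
\cc^\top(\xx^*-\zz^*)=\frac{3k+2}{k+1}=3\left(1-\frac1{\Delta+1}\right).
\]
Together with~\eqref{eq:three}, this shows that $\xx^*-\zz^*\notin\lambda\cof(\mA)$ for $0\le\lambda<1-1/(\Delta+1)$.

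\emph{The $\ell_\infty$-norm.}
For a positive integer $N$, let $\mU$ have the rows $\ee_0+N\cc,\ \ee_1,\ldots,\ee_5,\ \cc$.
This matrix is unimodular because $c_6=-1$.
In the variables $\mU\xx$ the constraint matrix is $\mA\mU^{-1}$, and its cofactor vectors are $\pm\mU\rr_J$.
All properties proved so far are preserved.
As $N\to\infty$ with $k$ fixed, \eqref{eq:three} gives $\Delta_6(\mA\mU^{-1})=3N+O(1)$, while $\|\mU\xx^*\|_\infty=N\cc^\top\xx^*+O(1)$.
The ratio of the second quantity to the first tends to $1-1/(\Delta+1)$.\qed
\end{proof}

\begin{remark}
The maximal minors of $\mA$ have greatest common divisor $1$.
Passing to slack variables therefore gives an equivalent program in standard form with 48 equations and 55 variables, whose largest absolute maximal minor is $\Delta$.
Its normalized generators in the sense of~\cite{KX} are the nonzero vectors $\pm\mA\rr_J$.
So the inclusion of \cite[Theorem 2]{KX} does not extend to arbitrarily many equations, even if nonconformal generators are admitted.
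The example does not violate the $\ell_\infty$-bound $\Delta-1$ for standard form that is studied in~\cite{KX}.
\end{remark}

\end{document}
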